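\documentclass[journal,12pt,onecolumn,draftclsnofoot,romanappendices]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Channel-Oblivious Adaptive Recoding under Stationary Packet Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In batched network coding, adaptive recoding divides the transmissions of a node among batches of different ranks so as to maximize the expected rank at the next node.
The optimal division depends on the law of the outgoing channel, which the node may be unable to observe.
In this paper, we ask what fraction of the optimum can be guaranteed when the packet loss pattern is only known to be stationary.
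For batch size $M$ and any field size, the answer in the worst case over rank distributions and transmission budgets is exactly $1/H_M$, where $H_M=1+\frac12+\cdots+\frac1M$.
A closed-form rule attains this fraction, and no rule does better even against two-state Markov channels.
In the large-field limit, we also find the exact answer for every ratio of the budget to the mean rank.
In the same limit, recoding in proportion to the rank attains a fraction $2\sqrt\rho/(1+\sqrt\rho)$ on every stationary channel of delivery rate $\rho$, which is tight for this rule as $M\to\infty$.
Finally, we quantify partial knowledge for any field size.
If a small delivery rate $\rho$ is known, the best guarantee has order $\max\{1/\ln M,\ \ln\ln(1/\rho)/\ln(1/\rho)\}$.
To guarantee any fixed fraction in $(0,1)$, $\Theta(\log M)$ bits of feedback from a fully informed next node are necessary and sufficient.
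\end{abstract}

\section{Introduction}

\emph{Batched network coding} \cite{chou,bats} makes random linear network coding affordable for relays by mixing packets only within small groups called \emph{batches}.
The information that a batch still carries is measured by its \emph{rank}, and a good outer code converts the average rank at the destination into throughput.
A relay therefore has to decide how many recoded packets to spend on each batch.
This quantity is the \emph{recoding number}, and letting it depend on the rank is called \emph{adaptive recoding} \cite{scheduling,adaptive}.

Yin, Tang, Ng, Yang, Wang and Zhou \cite{uni} gave a common formulation of this decision.
They proved that the expected rank at the next node is concave in the recoding number for every stationary packet loss pattern, so that a greedy algorithm finds the optimal recoding numbers.
Their algorithm needs two inputs.
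One is the distribution of the incoming ranks, which the node sees directly.
The other is the family of expected rank functions, which depends on the burst structure of the outgoing link as well as on its loss rate.
Without feedback, the node does not observe this link at all.

Earlier works deal with missing or inaccurate inputs in the following ways.
\begin{itemize}
\item Errors in the \emph{rank distribution} are treated by the preferred solutions of \cite{uni} and by distributionally robust optimization in \cite{small}.
Both take the outgoing channel as given.
\item Numerical evaluations in \cite{bar} indicate that an inaccurate loss rate or loss model costs little throughput.
\item Two approximation schemes do not use the channel.
Up to rounding, one adds the same number of redundant packets to every batch \cite{adaptive,bar}, and the other makes the recoding number proportional to the rank \cite{ge}.
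The only worst-case factor that we know for such schemes is $1-p$, given in \cite{bar} for the first scheme with a large field and independent loss of rate $p$.
\item It is observed in \cite[Sec.~IV-F]{uni} that the optimal recoding numbers are monotone in the rank for the usual channel models, whatever their parameters are.
\end{itemize}
The last observation shows that the optimal solutions for different channels share some structure.
It leads to the question of this paper: \emph{how close to optimal can one choice of recoding numbers be for all stationary channels at once?}

We show that for batch size $M$ and any field size, the best fraction of the optimum that can always be guaranteed is exactly $1/H_M$, where $H_M$ is the $M$-th harmonic number.
The rule that attains it is easy to describe when all ranks occur.
For each $k$, it reserves a share of the transmissions proportional to $1/k$ and spreads this share evenly over the batches of rank at least $k$.
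In the large-field limit, if the node sends $\kappa>1$ packets per unit of incoming rank, the exact answer is
\[
\frac1\kappa+\Big(1-\frac1\kappa\Big)\frac1{H_M}.
\]
For the two existing schemes, the worst case is no better than this expression with $M$ in place of $H_M$.

The hard channels behind these results lose most of their packets, so we next study the effect of the delivery rate $\rho=1-p$.
In the large-field limit, the proportional scheme attains $2\sqrt\rho/(1+\sqrt\rho)$ of the optimum under every stationary loss pattern.
At $20\%$ loss this is $94.4\%$, whereas the earlier factor is $80\%$.
For any field size, we then determine up to absolute constants the best guarantee of a rule that knows $\rho$.
We also show that guaranteeing a fixed fraction in $(0,1)$ takes $\Theta(\log M)$ bits from a next node that knows both the channel and the parameters of the current node.
All these results concern the one-hop objective of \cite{uni}.

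Two related ideas come from other areas.
Goel and Meyerson \cite{goel} study allocations that are within a logarithmic factor of the optimum for all symmetric concave objectives simultaneously.
Ball and Queyranne \cite{ball} determine the optimal competitive ratio for online booking with several fare classes.
The constant in our Theorem~\ref{thm:harmonic} is their ratio with ranks in place of fares, and the averaging step \eqref{eq:average} is the analogue of their converse.
In our problem the arrivals are known, while the utilities are unknown, nonlinear, and generated by a single stationary process.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:exp} develops the properties of the expected rank functions that we need.
Sections~\ref{sec:none}, \ref{sec:rate} and \ref{sec:fb} treat no channel knowledge, the delivery rate, and limited feedback, in that order.
Section~\ref{sec:end} concludes, and the longer proofs are in the appendices.

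\section{Oblivious Adaptive Recoding}\label{sec:model}

\subsection{Recoding Number Optimization}

We use the model of \cite{uni}.
A \emph{loss pattern} is a binary process $Z=\{Z_t\}$, where $Z_t=1$ means that the $t$-th packet of a batch reaches the next node.
All loss patterns in this paper are stationary, but they need not be ergodic.
We assume that the \emph{delivery rate} $\rho:=\Pr(Z_1=1)$ is positive, and we write $N_t:=Z_1+\cdots+Z_t$.

Let $g_r(i)$ be the expected rank of a uniformly random $r\times i$ matrix over $\mathbb F_q$.
We write $q=\infty$ for the large-field limit, in which $g_r(i)=\min\{r,i\}$.
The phrase ``any field size'' includes this case.
If $t$ recoded packets are sent for a batch of rank $r$, its expected rank at the next node is
\[
E_r(t):=\EE[g_r(N_t)].
\]
The function $E_r$ is extended to real $t\ge0$ by linear interpolation, which corresponds to a random choice between two consecutive recoding numbers.

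\begin{definition}[Instance]
An \emph{instance} of batch size $M$ consists of an input rank distribution $(h_0,\ldots,h_M)$ with mean $\bar r:=\sum_r rh_r>0$ and a total resource $T>0$.
Its \emph{support} is $S:=\{r\ge1\colon h_r>0\}$ and its \emph{redundancy} is $\kappa:=T/\bar r$.
\end{definition}

The total resource, denoted by $t_{\text{avg}}$ in \cite{uni}, bounds the average recoding number.
A vector $\bt=(t_r)_{r\in S}$ of non-negative reals is \emph{feasible} if $\sum_{r\in S} h_rt_r\le T$.
A node that knows the law of $Z$ solves
\begin{equation}\tag{IP}\label{eq:IP}
J_Z^*:=\max_{\bt\text{ feasible}}J_Z(\bt),\qquad\text{where }J_Z(\bt):=\sum_{r\in S}h_rE_r(t_r).
\end{equation}

\subsection{Rules and Guarantees}

\begin{definition}[Guarantee]
The \emph{efficiency} of a feasible vector $\bt$ on $Z$ is $J_Z(\bt)/J_Z^*$.
A \emph{rule} assigns a feasible vector to each instance without reference to $Z$.
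It has \emph{guarantee} $c$ for given classes of instances and loss patterns if its efficiency is at least $c$ on all of them.
Unless stated otherwise, the class of loss patterns consists of all stationary ones.
\end{definition}

For example, the \emph{proportional rule} is $t_r=\kappa r$.
Since $J_Z$ is concave (see Lemma~\ref{lem:basic}), a random vector is in expectation no better than its mean.
So nothing is lost by considering deterministic rules.

\section{Expected Rank Functions}\label{sec:exp}

A rule cannot evaluate $E_r(t)$, so it has to rely on relations that hold for every loss pattern.
This section collects such relations and computes one family of examples.

\subsection{Comparing Ranks and Field Sizes}

\begin{definition}[Regular Family]
Functions $F_0,F_1,\ldots$ on $[0,\infty)$ form a \emph{regular family} if $F_0(t)=F_r(0)=0$ and $F_r(t)$ is non-decreasing and concave in each of $r$ and $t$ separately.
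\end{definition}

In a regular family, for $t>0$, $t'\ge0$ and $r'\ge r\ge1$,
\begin{equation}\label{eq:regular}
F_r(t')\ge\min\{1,t'/t\}F_r(t)\qquad\text{and}\qquad F_r(t)\le F_{r'}(t)\le\frac{r'}rF_r(t).
\end{equation}

\begin{lemma}\label{lem:basic}
Fix a loss pattern, and let $E_r^\infty$ denote $E_r$ for $q=\infty$.
\begin{enumerate}[a)]
\item For any field size, $\{E_r\}$ is a regular family.
\item $(1-1/q)E_r^\infty(t)\le E_r(t)\le E_r^\infty(t)\le\min\{r,\rho t\}$, and $E_r^\infty(t)=\rho t$ for $t\le r$.
\item $E^\infty_{kr}(kt)\ge kE^\infty_r(t)$ for every positive integer $k$.
Consequently, $E^\infty_{r'}(r'x)/r'\ge E^\infty_r(rx)/(2r)$ for all $r'\ge r\ge1$ and $x\ge0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:basic}.
\end{IEEEproof}

By part b), passing between $q=\infty$ and a finite $q$ changes any efficiency by a factor of at most $q/(q-1)\le2$.
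In particular, our large-field constants are accurate to within $0.4\%$ for $q=256$.

Part b) has two further consequences when $q=\infty$.
If $\kappa\le1$, the proportional rule achieves $\rho T$ and is optimal for every loss pattern.
If $\kappa>1$, then \eqref{eq:IP} has an optimal solution with $t_r\ge r$ for all $r$, because $E_r$ has the largest possible slope $\rho$ on $[0,r]$; this is also part of \cite[Cor.~4]{uni}.

\subsection{Exchanging Received and Lost Packets}

For $q=\infty$, the gain from sending $u$ packets beyond the rank is
\[
G_r(u):=E_r(r+u)-\rho r.
\]
Its concavity in $u$ is inherited from $E_r$.
Its concavity in $r$ comes from the following symmetry, in which a superscript indicates the loss pattern.

\begin{lemma}\label{lem:dual}
Let $q=\infty$.
Then $G_r^Z(u)=G_u^{1-Z}(r)$ for all integers $r,u\ge0$.
The family $\{G_r\}$ is regular, and $G_r(u)\le\min\{\rho u,(1-\rho)r\}$.
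\end{lemma}
\begin{IEEEproof}
With $N=N_{r+u}$, we have $\min\{u,r+u-N\}=\min\{r,N\}+u-N$.
Take expectations, use $\EE[N]=\rho(r+u)$, and subtract $(1-\rho)u$ to obtain the identity.
The process $1-Z$ is stationary, so Lemma~\ref{lem:basic}a) shows that $G_u^{1-Z}(r)$ is non-decreasing and concave in $r$ (it is zero if $\rho=1$).
Interpolation in $u$ preserves these properties.
The remaining statements follow from Lemma~\ref{lem:basic}a) and b).
\end{IEEEproof}

\subsection{Periodic Bursts}

For integers $B\ge1$ and $d\ge0$, let $Z^{B,d}$ be the loss pattern that repeats $B$ ones followed by $d$ zeros, started at a uniformly random phase.
Its delivery rate is $\rho=B/(B+d)$.

\begin{lemma}\label{lem:burst}
For $q=\infty$, the pattern $Z^{B,d}$ and $1\le r\le B$,
\[
E_r(t)=\rho\Big(\min\{t,r\}+\frac rB\min\{(t-r)^+,d\}\Big).
\]
\end{lemma}
\begin{IEEEproof}
For an integer $t$, we have $E_r(t+1)-E_r(t)=\Pr(Z_{t+1}=1,N_t<r)$.
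Extend the pattern periodically into the past and condition on $Z_{t+1}=1$.
The number of earlier ones in the same run is uniform on $\{0,\ldots,B-1\}$.
Hence the $r$-th preceding one lies at distance $r+d$ with probability $r/B$, and at distance $r$ otherwise.
The event $N_t<r$ says that this distance exceeds $t$.
So the increment is $\rho$ for $t<r$, is $\rho r/B$ for $r\le t<r+d$, and is $0$ afterwards.
\end{IEEEproof}

On this channel, a redundant packet is worth more to a batch of higher rank, but only until the batch has $d$ of them.
A node that does not know $d$ cannot tell when to stop favoring the high ranks.

\section{Adaptive Recoding without Channel Knowledge}\label{sec:none}

\subsection{The Harmonic Rule}

Write $S=\{r_1<\cdots<r_m\}$ and $r_0=0$.
Define
\[
a_i:=1-\frac{r_{i-1}}{r_i},\qquad H(S):=\sum_{i=1}^ma_i,\qquad P_i:=\sum_{j\ge i}h_{r_j},\qquad
\eta_{r_j}:=\frac1{H(S)}\sum_{i\le j}\frac{a_i}{P_i}.
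\]
Exchanging the order of summation gives $\sum_rh_r\eta_r=1$.
Since $a_i\le\sum_{r_{i-1}<k\le r_i}1/k$, we have $1\le H(S)\le H_M$, and $H(S)=H_M$ for $S=\{1,\ldots,M\}$.

\begin{definition}[Harmonic Rule]
The \emph{harmonic rule} is $t_r=T\eta_r$.
For $\kappa>1$, the \emph{shifted harmonic rule} is $t_r=r+(T-\bar r)\eta_r$.
\end{definition}

Both rules are feasible and take $\mathcal O(M)$ arithmetic operations to compute.

\begin{lemma}\label{lem:key}
Let $\{F_r\}$ be a regular family.
If $s_r\ge0$ and $\sum_{r\in S}h_rs_r\le U$, then
\[
\sum_{r\in S}h_rF_r(U\eta_r)\ge\frac1{H(S)}\sum_{r\in S}h_rF_r(s_r).
\]
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:regular},
$F_{r_j}(t)=\sum_{i\le j}(r_i-r_{i-1})F_{r_j}(t)/r_j\le\sum_{i\le j}a_iF_{r_i}(t)$.
Jensen's inequality and monotonicity then give
\[
\sum_jh_{r_j}F_{r_j}(s_{r_j})\le\sum_ia_i\sum_{j\ge i}h_{r_j}F_{r_i}(s_{r_j})\le\sum_ia_iP_iF_{r_i}(U/P_i).
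\]
The number $U\eta_{r_j}$ is a convex combination of $0$ and the numbers $U/P_i$, $i\le j$, where $U/P_i$ has weight $a_i/H(S)$.
By concavity in $t$ and monotonicity in $r$,
\[
F_{r_j}(U\eta_{r_j})\ge\frac1{H(S)}\sum_{i\le j}a_iF_{r_i}(U/P_i).
\]
Multiply by $h_{r_j}$, sum over $j$, and compare with the first display.
\end{IEEEproof}

The converses use the following inequality, valid for all $y_1,\ldots,y_m\ge0$:
\begin{equation}\label{eq:average}
\min_{1\le k\le m}\ \sum_{j\le k}\frac{r_j}{r_k}y_j\le\frac1{H(S)}\sum_{j=1}^my_j.
\end{equation}
To see it, put $r_{m+1}=\infty$ and average over $k$ with the weights $(1-r_k/r_{k+1})/H(S)$, which sum to $1$.
The coefficient of each $y_j$ telescopes to $1/H(S)$.

\begin{theorem}\label{thm:harmonic}
For any field size, the harmonic rule has guarantee $1/H(S)$ on the instances with support $S$.
No rule has a larger guarantee on these instances, even if $Z$ is restricted to stationary two-state Markov chains.
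Hence the best guarantee over all instances of batch size $M$ is exactly $1/H_M$.
\end{theorem}
\begin{IEEEproof}
The guarantee is Lemma~\ref{lem:key} with $F_r=E_r$ and $U=T$.
For the converse, see Appendix~\ref{app:harmonic}.
\end{IEEEproof}

Thus the simplest Gilbert--Elliott channels are already as hard as the whole stationary class, and the field size plays no role in the answer.

\subsection{Prescribed Redundancy}

The converse of Theorem~\ref{thm:harmonic} lets the redundancy grow without bound, while a practical node has a moderate $\kappa$.
For $q=\infty$, we can determine the best guarantee at each $\kappa$.
The hard instances are those in which the high ranks are rare.

\begin{lemma}\label{lem:steep}
Let $q=\infty$, $\kappa>1$ and $w_j:=r_jh_{r_j}$.
Suppose that $\sum_{j>k}w_j\le\epsilon w_k$ for all $k$.
For every feasible $\bt$, there is a pattern $Z^{B,d}$ of delivery rate at least $\min_kw_k/(2T)$ on which the efficiency of $\bt$ is at most
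$\frac1\kappa+(1-\frac1\kappa)\frac1{H(S)}+2\epsilon$.
\end{lemma}
\begin{IEEEproof}
Let $U=T-\bar r$.
For each $k$, consider $Z=Z^{r_k,d}$ with $d=\lceil U/h_{r_k}\rceil$, and let $\rho_k$ be its delivery rate.
Then
\[
w_k/\rho_k=h_{r_k}(r_k+d)\le w_k+U+h_{r_k}\le2T.
\]
Start from $t_r=r$ for all $r$ and give the remaining resource to rank $r_k$.
By Lemmas~\ref{lem:basic}b) and \ref{lem:burst}, this vector achieves $\rho_kT$, so $J_Z^*=\rho_kT$.

For the given $\bt$, put $x=\sum_rh_r\min\{t_r,r\}$ and $y_j=h_{r_j}(t_{r_j}-r_j)^+$.
Then $x\le\bar r$ and $\sum_jy_j\le T-x$.
The ranks above $r_k$ contribute at most $\epsilon w_k\le2\epsilon\rho_kT$ to $J_Z(\bt)$.
Applying Lemma~\ref{lem:burst} to the other ranks, we get
\begin{equation}\label{eq:steep}
\frac{J_Z(\bt)}{J_Z^*}\le\frac1T\Big(x+\sum_{j\le k}\frac{r_j}{r_k}y_j\Big)+2\epsilon.
\end{equation}
By \eqref{eq:average}, for some $k$ the bracket is at most $x+(T-x)/H(S)\le\bar r+U/H(S)$.
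\end{IEEEproof}

\begin{theorem}\label{thm:kappa}
Let $q=\infty$ and $\kappa>1$.
On the instances with support $S$ and redundancy $\kappa$, the shifted harmonic rule has guarantee
\begin{equation}\label{eq:kappa}
\frac1\kappa+\Big(1-\frac1\kappa\Big)\frac1{H(S)},
\end{equation}
and no rule has a larger one.
\end{theorem}
\begin{IEEEproof}
Let $U=T-\bar r$, and take an optimal solution $t_r=r+s_r$ with $s_r\ge0$.
Then $J_Z^*=\rho\bar r+W$, where $W=\sum_rh_rG_r(s_r)\le\rho U$.
By Lemmas~\ref{lem:dual} and \ref{lem:key}, the efficiency of the shifted harmonic rule is at least $(\rho\bar r+W/H(S))/(\rho\bar r+W)$.
This ratio is non-increasing in $W$ and equals \eqref{eq:kappa} at $W=\rho U$.
For the converse, apply Lemma~\ref{lem:steep} with $h_{r_j}=\delta^j$, the remaining mass on rank $0$, and $\delta\to0$.
\end{IEEEproof}

\subsection{Comparison with Existing Schemes}

Let $q=\infty$ in this subsection.
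Take the example of \cite[Sec.~II-D]{uni}, where $M=T=4$ and the rank distribution is $(1,4,6,4,1)/16$.
The shifted harmonic rule gives $(t_1,\ldots,t_4)\approx(2.02,3.72,5.75,10.59)$, with efficiency at least $0.74$ on every stationary channel.
The solution reported there for $20\%$ independent loss is $(2.25,4,6,7)$.
Our rule takes a little from the common ranks in order to protect the rare top rank against long bursts.

The existing schemes lack this protection.
Let $S=\{1,M\}$, fix $\kappa>1$ and $h_1=1/2$, and let $h_M\to0$.
Both the proportional rule and the equal-surplus rule $t_r=r+(T-\bar r)/P_1$ spend a vanishing amount of resource on rank $M$.
By \eqref{eq:steep} with $k=2$, their efficiency on a periodic pattern is at most $\frac1\kappa+(1-\frac1\kappa)\frac1M+o(1)$.

The decay in $M$ is caused by channel memory.
For independent loss of any rate, Lemma~\ref{lem:basic}c) gives $E_r(\kappa r)\ge rE_1(\kappa)\ge r(1-e^{-\rho\kappa})$.
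As $J_Z^*\le\bar r\min\{1,\rho\kappa\}$, the proportional rule then has efficiency at least $1-1/e$.

\section{The Effect of the Delivery Rate}\label{sec:rate}

Suppose that a loss pattern has delivery rate $\rho'>\rho$, and replace it by the all-zero sequence with probability $1-\rho/\rho'$.
The result is stationary and has delivery rate $\rho$.
All its expected rank functions are scaled by the same constant, so no efficiency changes.
In a converse for delivery rate $\rho$, we may therefore use any pattern of delivery rate \emph{at least} $\rho$.
Throughout this section and its proofs, let
\[
\theta:=\frac{1-\rho}\rho\qquad\text{and}\qquad\gamma:=\frac{2\sqrt\rho}{1+\sqrt\rho},\qquad\text{so that}\qquad 1-\gamma=\frac{\theta\gamma^2}4.
\]

\subsection{The Proportional Rule}

When the loss rate is low, no burst structure can hurt the proportional rule much.

\begin{theorem}\label{thm:prop}
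Let $q=\infty$ and $0<\rho<1$.
The proportional rule has efficiency at least $\gamma$ on every instance and every stationary loss pattern of delivery rate $\rho$.
No larger constant is valid for this rule for all batch sizes.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:prop}.
\end{IEEEproof}

\subsection{Rules That Know the Delivery Rate}

Let $\Gamma(M,\rho)$ be the supremum of the guarantees of all rules for the instances of batch size $M$ and the loss patterns of delivery rate $\rho$.
Here the rule may depend on $\rho$.

\begin{theorem}\label{thm:rate}
Let $0<\rho<1$ and $\Lambda:=4+2\ln(1/\rho)$.
\begin{enumerate}[a)]
\item For $q=\infty$,
\[
\frac{2\sqrt\rho}{1+\sqrt\rho}\le\inf_M\Gamma(M,\rho)\le1-\frac{1-\rho}{4(1+\rho)}.
\]
\item For any field size and $M\ge2$, with absolute implied constants,
\[
\Gamma(M,\rho)=\Theta\Big(\max\Big\{\frac1{\ln M},\frac{\ln\Lambda}\Lambda\Big\}\Big).
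\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rate}.
\end{IEEEproof}

Consider a large field and an unrestricted batch size.
For a small loss rate $p=1-\rho$, part a) says that ignorance of the burst structure costs a fraction between $p/8$ and $p/4$ of the optimum, up to $\mathcal O(p^2)$.
At $p=0.2$, the best guarantee lies between $0.944$ and $0.973$.
For small $\rho$, the proportional rule is far from the best: its guarantee is about $2\sqrt\rho$, while part b) gives the order $\ln\ln(1/\rho)/\ln(1/\rho)$.

\section{Limited Feedback}\label{sec:fb}

Now let the next node know the instance and the law of $Z$, and let it send $b$ bits back.
This amounts to fixing for each instance a \emph{menu} of at most $2^b$ feasible vectors, from which the best one for $Z$ is selected.
Let $b(M,c)$ be the least $b$ such that every instance of batch size $M$ has a menu whose best vector has efficiency at least $c$ on every stationary loss pattern.
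By Theorem~\ref{thm:harmonic}, $b(M,c)=0$ exactly when $c\le1/H_M$.

The harmonic rule hedges among about $\log M$ scales of ranks.
One might expect that naming the right scale, with about $\log\log M$ bits, restores a constant guarantee.
In fact, exponentially more bits are needed, because a channel can reward many scales at once.

\begin{theorem}\label{thm:fb}
For any field size and each fixed $c\in(0,1)$, $b(M,c)=\Theta(\log M)$ as $M\to\infty$.
Further, for all $M\ge2$ and $c\in(0,1)$,
\[
b(M,c)\ge\frac{c^2\ln M}{144\ln(20/c)}-1,
\]
and for $c\le1/8$ we have $b(M,c)=\mathcal O(c^2\log M+\log(1/c))$ with an absolute implied constant.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fb}.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:end}

We determined how much of the one-hop optimum of adaptive recoding can be guaranteed from stationarity alone, and gave closed-form rules that attain it.
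We also found the order of the guarantee when the delivery rate is known, and the order of the feedback needed for a constant guarantee.
For large fields and light loss, the proportional rule is nearly optimal under every burst structure.
This agrees with the insensitivity observed numerically in \cite{bar}.
Under heavy bursty loss, its worst case is much poorer than that of the harmonic rules.

Two gaps remain: the first-order constant between $1/8$ and $1/4$ in Theorem~\ref{thm:rate}a), and the logarithmic dependence on $1/c$ in Theorem~\ref{thm:fb}.
Also, our converses choose the rank distribution adversarially, so a particular distribution may admit a better guarantee.
We have not addressed how to compute the best vector for a given distribution, nor the end-to-end effect of using these rules at every hop.

\appendices

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

We use two results of \cite{uni}, both valid for finite $q$ and for $q=\infty$.
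By \cite[Lemma~2]{uni}, $g_r(i)$ is non-decreasing and concave in $i$.
By \cite[Thm.~1]{uni}, $E_r(t)$ is non-decreasing and concave in $t$ whenever $Z$ is stationary.
Transposition gives $g_r(i)=g_i(r)$, so $g_r(i)$ is also non-decreasing and concave in $r$.
Expectation and interpolation preserve this, which proves a).

For b), expose the columns of the random matrix one at a time.
Each of the first $\min\{r,i\}$ columns lies outside the span of the earlier ones with probability at least $1-1/q$.
Hence $(1-1/q)\min\{r,i\}\le g_r(i)\le\min\{r,i\}$.
The other claims follow from $\EE[N_t]=\rho t$ and $N_t\le t$.

For c), first let $t$ be an integer, and split $kt$ consecutive packets into $k$ windows of length $t$.
If $X_1,\ldots,X_k$ are the numbers of packets received in these windows, then $\min\{kr,\sum_iX_i\}\ge\sum_i\min\{r,X_i\}$.
By stationarity, $E^\infty_{kr}(kt)\ge kE^\infty_r(t)$.
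Between consecutive integers $t$, the left side is concave and the right side is linear, so the inequality holds for all real $t\ge0$.
With $k=\lfloor r'/r\rfloor\ge r'/(2r)$, we obtain
$E^\infty_{r'}(r'x)\ge E^\infty_{kr}(krx)\ge kE^\infty_r(rx)$, which gives the last claim.

\section{Proof of the Converse in Theorem~\ref{thm:harmonic}}\label{app:harmonic}

Fix $S$ and $q$, and let $\epsilon\le1/2$ tend to $0$.
Take $T=\epsilon^{-2}$ and $h_{r_j}=\epsilon^{2j}$, with the remaining mass on rank $0$.
For $1\le k\le m$, let $Z$ be the stationary Markov chain on $\{0,1\}$ with transition probabilities
\[
\Pr(0\to1)=\alpha:=\epsilon h_{r_k}/T,\qquad\Pr(1\to0)=\epsilon.
\]
Its delivery rate $\rho=\alpha/(\alpha+\epsilon)$ satisfies $\alpha\le\rho\le\alpha/\epsilon$.

We first bound the value of an arbitrary feasible $\bt$.
A packet is received only if $Z_1=1$ or a transition $0\to1$ occurs.
So $\Pr(N_t>0)\le\rho+\alpha t$, and $E_r(t)\le r\alpha(t+1/\epsilon)$ for all real $t\ge0$.
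Use this bound for the ranks up to $r_k$.
For the higher ranks, use $E_r\le M$ and $\sum_{j>k}h_{r_j}\le2\epsilon^2h_{r_k}$.
With $y_j=h_{r_j}t_{r_j}/T$, we get
\begin{equation}\label{eq:markov}
J_Z(\bt)\le\epsilon h_{r_k}\Big(\sum_{j\le k}r_jy_j+3M\epsilon\Big).
\end{equation}

To bound $J_Z^*$ from below, give the whole resource to rank $r_k$, so that $t_{r_k}=\epsilon/\alpha\ge\epsilon^{-4}$.
Let $B=\lceil\epsilon^{-1/2}\rceil$ and $n=\lfloor\epsilon/\alpha\rfloor-B$.
Some packet among the first $n$ is received with probability at least $1-(1-\alpha)^n=(1-o(1))\epsilon$.
Given this, the $B$ packets after the first received one are all received with probability $(1-\epsilon)^B=1-o(1)$.
Since $g_{r_k}(B)\to r_k$ as $B\to\infty$,
\[
J_Z^*\ge(1-o(1))\epsilon h_{r_k}r_k.
\]
Divide \eqref{eq:markov} by this bound and apply \eqref{eq:average} with $\sum_jy_j\le1$.
On one of the $m$ chains, the efficiency of $\bt$ is at most $1/H(S)+o(1)$, where the error term does not depend on $\bt$.

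\section{Proof of Theorem~\ref{thm:prop}}\label{app:prop}

We may assume that $\sigma:=\kappa-1>0$.
Define $\psi_r(x):=G_r(rx)/(\rho r)$.
By Lemma~\ref{lem:dual}, $\psi_r$ is non-decreasing and concave, $\psi_r(0)=0$, and $\psi_r\le\theta$.
We claim that
\begin{equation}\label{eq:point}
\gamma\psi_r(s)-\psi_r(\sigma)\le(1-\gamma)s/\sigma\qquad\text{for all }s\ge0.
\end{equation}
If $s\le\sigma$, the left side is not positive.
If $s>\sigma$, put $z=\sigma/s$.
Concavity gives $\psi_r(\sigma)\ge z\psi_r(s)$, so the left side is at most
$\theta(\gamma-z)^+\le\theta\gamma^2/(4z)=(1-\gamma)/z$.
This proves \eqref{eq:point}.

Take an optimal solution of the form $r(1+s_r)$ with $s_r\ge0$, so that $\sum_rrh_rs_r\le\sigma\bar r$.
Set $s=s_r$ in \eqref{eq:point}, multiply by $\rho rh_r$, and sum over $r$.
For the proportional vector $\bt$, this gives
\[
\gamma(J_Z^*-\rho\bar r)-(J_Z(\bt)-\rho\bar r)\le(1-\gamma)\rho\bar r,
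\]
which is $J_Z(\bt)\ge\gamma J_Z^*$.

For tightness, let $\mu=\gamma/2$.
Choose $S=\{1,M\}$ with $Mh_M=\mu\bar r$, and let $\sigma=\mu\theta$.
The pattern $Z=Z^{M,\lfloor\theta M\rfloor}$ has delivery rate $\rho'\ge\rho$.
By Lemma~\ref{lem:burst}, the proportional vector satisfies
$J_Z(\bt)\le\rho'\bar r(1+\mu\sigma+\sigma/M)$.
The feasible vector $t_1=1$, $t_M=(1+\theta)M$ shows that
$J_Z^*\ge\rho'\bar r(1+\mu\lfloor\theta M\rfloor/M)$.
As $M\to\infty$, the ratio of these bounds tends to $(1+\mu^2\theta)/(1+\mu\theta)$.
Since $\mu^2\theta=1-\gamma$ and $\mu\theta=2(1-\gamma)/\gamma$, this limit equals $\gamma$.

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

By Lemma~\ref{lem:basic}b), it suffices to treat $q=\infty$ in both parts.

\subsection{Part a)}

The lower bound is Theorem~\ref{thm:prop}.
For the upper bound, let $n\to\infty$ and take $S=\{n,n^2\}$, $nh_n=n^2h_{n^2}$ and $\kappa=1+\theta/2$.
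Write a feasible vector as $t_n=nx_1$ and $t_{n^2}=n^2x_2$, so that $x_1+x_2\le2\kappa$.
We use two patterns.
In each case $\rho'$ denotes the delivery rate, and $\rho'\ge\rho$.
\begin{itemize}
\item For $Z=Z^{n^2,\lfloor\theta n^2\rfloor}$, Lemma~\ref{lem:burst} gives $J_Z(\bt)\le\rho'\bar r\,((1+x_2)/2+\kappa/n)$.
The choice $x_1=1$, $x_2=1+\theta$ gives $J_Z^*\ge\rho'\bar r(\kappa-o(1))$.
\item For $Z=Z^{n,\lfloor\theta n/2\rfloor}$, we have $\kappa-o(1)\le1/\rho'\le\kappa$.
Lemma~\ref{lem:basic}b) gives $J_Z(\bt)\le\rho'\bar r(x_1+\kappa)/2$.
The vector $t_r=r/\rho'$ is feasible and gives each batch a whole number of periods, so exactly $r$ packets arrive.
Hence $J_Z^*=\bar r=\rho'\bar r(\kappa-o(1))$.
\end{itemize}
The two efficiencies sum to at most $(1+3\kappa)/(2\kappa)+o(1)$.
So the smaller one is at most $1-\frac{\kappa-1}{4\kappa}+o(1)$, and $\frac{\kappa-1}\kappa=\frac{1-\rho}{1+\rho}$.

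\subsection{Lower Bound in Part b)}

Theorem~\ref{thm:harmonic} gives $\Gamma(M,\rho)\ge1/H_M$.
It remains to construct a rule with guarantee $\ln\Lambda/(5\Lambda)$, and we may assume that $\kappa>1$.

Partition $(0,1]$ into consecutive intervals $I_r$ of lengths $rh_r/\bar r$, $r\in S$, with larger ranks to the left.
For $w\in I_r$, let $\phi_w(x):=E_r(rx)/r$.
Then $\phi_w\le1$, and Lemma~\ref{lem:basic}c) gives $\phi_w\le2\phi_v$ whenever $v\le w$.
Define
\[
x(v):=\begin{cases}\kappa/(\Lambda v)&\text{if }v\ge\rho/\Lambda,\\0&\text{otherwise},\end{cases}
\qquad\text{and}\qquad t_r:=\frac r{|I_r|}\int_{I_r}x(v)\,dv.
\]
Both $\ln\Lambda$ and $\ln(1/\rho)$ are at most $\Lambda/2$, so $\int_0^1x(v)\,dv=\kappa\ln(\Lambda/\rho)/\Lambda\le\kappa$.
Thus $\bt$ is feasible, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
J_Z(\bt)\ge\bar r\int_0^1\phi_v(x(v))\,dv.
\end{equation}

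Let $\bt^*$ be optimal for $Z$, and put $s(w)=t_r^*/r$ for $w\in I_r$.
Then $\int_0^1s(w)\,dw\le\kappa$ and $J_Z^*=\bar r\int_0^1\phi_w(s(w))\,dw$.
For $w\ge\rho$ and $v\in[w/\Lambda,w]$, \eqref{eq:regular} yields
\[
\phi_w(s(w))\le2\phi_v(s(w))\le2\Big(1+\frac{s(w)}{x(v)}\Big)\phi_v(x(v)).
\]
Averaging over $v\in[w/\Lambda,w]$ with density $1/(v\ln\Lambda)$, we get
\[
\phi_w(s(w))\le\frac2{\ln\Lambda}\int_{w/\Lambda}^w\Big(\frac1v+\frac{\Lambda s(w)}\kappa\Big)\phi_v(x(v))\,dv.
\]
Integrate over $w\in[\rho,1]$ and exchange the integrals.
For fixed $v$, the variable $w$ ranges over $[v,\Lambda v]\cap[\rho,1]$, so each of the two terms in the bracket integrates to at most $\Lambda$.
The range $w<\rho$ contributes at most $\rho\bar r$ to $J_Z^*$.
With \eqref{eq:jensen}, we conclude that
\[
J_Z^*\le\rho\bar r+A\,J_Z(\bt),\qquad\text{where }A:=\frac{4\Lambda}{\ln\Lambda}.
\]
The proportional vector $\bt'$ has $J_Z(\bt')\ge\rho\bar r$ because $\kappa>1$.
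By concavity, the feasible vector $(\bt'+A\bt)/(1+A)$ has efficiency at least $1/(1+A)\ge\ln\Lambda/(5\Lambda)$.
It depends on $Z$ only through $\rho$.

\subsection{Upper Bound in Part b)}

If $M<4$ or $\rho>1/16$, the claim follows from $\Gamma\le1$.
Otherwise, let $K\ge2$ be the largest integer with $2^K\le M$ and $2K^{K+1}\le1/\rho$.
Then $K=\Omega(\min\{\ln M,\Lambda/\ln\Lambda\})$.

Take $r_j=2^j$ and $h_{r_j}=(2K)^{-j}$ for $1\le j\le K$, with the remaining mass on rank $0$, and let $\kappa=K$.
We have $H(S)=(K+1)/2$, $w_j=K^{-j}$ and $T\le K$.
Lemma~\ref{lem:steep} applies with $\epsilon=1/(K-1)\le2/K$.
For every feasible vector, it gives a pattern of delivery rate at least $K^{-K}/(2K)\ge\rho$ on which the efficiency is at most
$\frac1K+\frac2{K+1}+\frac4K\le\frac7K$.

\section{Proof of Theorem~\ref{thm:fb}}\label{app:fb}

\subsection{Upper Bounds}

Fix $\delta\in(0,1]$.
Divide the ranks into the $n=\lfloor\log_{1+\delta}M\rfloor+1$ classes $[(1+\delta)^{j-1},(1+\delta)^j)$, $1\le j\le n$, and let $Q_j$ be the probability of class $j$.
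A \emph{share vector} is an $\mathbf x\ge0$ with $\sum_jx_j\le1$.
It defines the feasible vector that gives each batch of class $j$ the recoding number $x_jT/Q_j$, where classes with $Q_j=0$ are ignored.

Fix $Z$ and an optimal solution.
Suppose that this solution spends $y_jT$ on class $j$ and obtains $v_jJ_Z^*$ from it.
Then $\sum_jy_j\le1$, $\sum_jv_j=1$, and $v_j=0$ whenever $y_j=0$.
Let $r$ be the smallest rank in a class $j$ with $y_j>0$.
By \eqref{eq:regular} and Jensen's inequality, $v_jJ_Z^*\le(1+\delta)Q_jE_r(y_jT/Q_j)$, while $\mathbf x$ obtains at least $Q_jE_r(x_jT/Q_j)$ from this class.
By \eqref{eq:regular} again, the efficiency of $\mathbf x$ is at least
\begin{equation}\label{eq:share}
\frac1{1+\delta}\sum_{j\colon y_j>0}v_j\min\{1,x_j/y_j\}.
\end{equation}

For a fixed $c$, choose $\delta$ with $(1+\delta)^{-2}\ge c$, and let $L=\lceil n/\delta\rceil$.
The share vector $x_j=\lceil Ly_j\rceil/(L+n)$ satisfies $x_j\ge y_j/(1+\delta)$, so \eqref{eq:share} is at least $c$.
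Its $n$ numerators are non-negative integers with sum at most $L+n$.
There are $\binom{L+2n}n\le2^{L+2n}$ such tuples, so $b(M,c)\le L+2n=\mathcal O(\log M)$.

For $c\le1/8$, let $\delta=1$, $D=\lfloor1/(8c)\rfloor$ and $k=\lceil n/D^2\rceil$.
After adding empty classes, arrange the classes into $D$ groups, each consisting of $k$ blocks of $D$ classes.
For a group, let $\sigma$ be $1/D$ plus the sum of its $y_j$.
The values $\sigma/2$ of all groups add up to at most $1$, so in some group the $v_j$ sum to at least $\sigma/2$.

In this group, let $\beta_i$ be the sum of the $y_j$ over block $i$, and let $n_i=\lceil k\beta_i/\sigma\rceil$.
Give each class of block $i$ the share $n_i/(2kD)$, and give nothing to the other groups.
This is a share vector because $\sum_in_i\le2k$.
Within the group, $x_j\ge y_j/(2D\sigma)$, and $2D\sigma>1$.
Hence \eqref{eq:share} is at least
\[
\frac12\cdot\frac\sigma2\cdot\frac1{2D\sigma}=\frac1{8D}\ge c.
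\]
The group and the integers $n_i$ can be chosen in at most $D\binom{3k}k\le D\,8^k$ ways.
So $b(M,c)\le\lceil\log_2D\rceil+3k=\mathcal O(\log(1/c)+c^2\log M)$.

\subsection{Lower Bound}

First let $q=\infty$.
Put $\ell=\lceil8/c\rceil$, $R=\ell+1$ and $K=\lfloor\ln M/(\ell\ln R)\rfloor$.
We show that $b(M,c)\ge cK/4$, which is trivial if $K=0$.

Let $1/\epsilon$ be an integer tending to infinity.
Take $T=1$, $r_j=R^j$ and $h_{r_j}=\epsilon^j/K$ for $1\le j\le K\ell$, with the remaining mass on rank $0$.
Let $Z^{(k)}=Z^{r_k,d_k}$ with $d_k=\epsilon^{-k}$, and let $\rho_k$ be its delivery rate.
Split $\{1,\ldots,K\ell\}$ into $K$ blocks of size $\ell$.
For a set $A$ with one index from each block, let $Z^A$ be the mixture of the patterns $Z^{(k)}$, $k\in A$, with probabilities proportional to $1/\rho_k$.
Up to a positive factor that does not depend on $\bt$, the objective for $Z^A$ is
\[
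\tilde J_A(\bt):=\sum_{k\in A}J_{Z^{(k)}}(\bt)/\rho_k.
\]
The vector with $t_{r_k}=d_k$ for $k\in A$ and zeros elsewhere is feasible.
By Lemma~\ref{lem:burst}, it shows that the maximum of $\tilde J_A$ is at least $\sum_{k\in A}h_{r_k}d_k=1$.

Now let $\bt$ be feasible and put $y_j=h_{r_j}t_{r_j}$, so that $\sum_jy_j\le1$.
Using Lemma~\ref{lem:burst} for the ranks up to $r_k$ and $E_r\le r$ for the others,
\[
\frac{J_{Z^{(k)}}(\bt)}{\rho_k}\le\min\{y_k,1/K\}+\sum_{j<k}R^{j-k}y_j+\bar r+\frac1{\rho_k}\sum_{j>k}r_jh_{r_j}.
\]
The last two terms are $\mathcal O(\epsilon)$, because $1/\rho_k\le1+\epsilon^{-k}$.
The second term, summed over all $k$, is at most $1/(R-1)\le c/8$.
Fix $\epsilon$ small enough that the last two terms, summed over all $k$, are also at most $c/8$.
Then $\bt$ can have efficiency at least $c$ on $Z^A$ only if
\[
Y:=\sum_{k\in A}\min\{Ky_k,1\}\ge cK/2.
\]

Choose the elements of $A$ independently and uniformly from their blocks.
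Then $Y$ is a sum of independent variables in $[0,1]$, and $\EE[Y]\le K/\ell\le cK/8$.
As $e^z\le1+2z$ on $[0,1]$, we have $\EE[e^Y]\le e^{2\EE[Y]}\le e^{cK/4}$.
By Markov's inequality, $\Pr(Y\ge cK/2)\le e^{-cK/4}$.
A menu that serves every $Z^A$ must therefore contain at least $e^{cK/4}$ vectors.
Since $\ell\le9/c$ and $R\le10/c$,
\[
b(M,c)\ge\frac{cK}4\ge\frac{c^2\ln M}{36\ln(10/c)}-1.
\]
For finite $q$, Lemma~\ref{lem:basic}b) shows that a menu with guarantee $c$ has guarantee $c/2$ when $q=\infty$.
Replacing $c$ by $c/2$ gives the stated bound for any field size.

\end{document}
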